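# Gossip-Based Nash Equilibrium Seeking Without Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the gossip-based Nash equilibrium (NE) seeking algorithm of Salehisadaghiani and Pavel can be made to converge without any monotonicity of the game. The players have scalar actions in compact intervals, and their costs are convex in their own actions with Lipschitz gradients. They are activated uniformly at random and exchange estimates over one-way links that satisfy a local connectivity condition. We keep the gossip protocol and the step magnitudes $1/\nu$, where $\nu$ counts a player's own updates. We write the update in terms of the projected gradient and give each step a sign, drawn in advance from a law that depends only on the number of players. The actions then converge almost surely to an NE, from every initial condition, in every game whose costs are strongly convex in the own action and whose equilibria are nondegenerate. If a vanishing regularization term is added, the same signs give almost sure convergence in every game with real-analytic or semialgebraic gradients, however degenerate. With such a term and a second schedule, which uses shared randomness, the actions approach the set of NEs in probability in every game of the class. The main tool is a single finite schedule of gradient moves that contracts the linearized dynamics for all Jacobians in a compact set of invertible matrices with positive diagonal. No rate of convergence is claimed.

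## 1 Introduction

In a networked game, each player minimizes a cost that depends on actions it may be unable to observe. Salehisadaghiani and Pavel [1] proposed a very light method for this situation. Each player stores estimates of only the actions that enter its cost. When it wakes up, it averages these estimates with those of one in-neighbor and takes a gradient step of size $1/\nu$, where $\nu$ is the number of its own updates. Links are one-way, there is no common clock, and no cost or gradient is ever transmitted.

The convergence theorem in [1] requires the game map to be strictly monotone. This condition couples all the costs, so no player can check it. It also excludes every game with more than one Nash equilibrium (NE). We ask whether a method that stores and communicates so little can find an NE without it. We show that it can, if the steps are allowed to be negative at times chosen before the game is known.

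*Literature review.* Most convergence results under partial information assume strict, strong or restricted monotonicity [1–4], or a quantitative relaxation of it [5]. For general games there are obstructions even under full information. Hart and Mas-Colell [6] proved that no smooth time-invariant uncoupled dynamics makes the NE stable in every game with a unique NE. Toonsi and Shamma [7] showed that auxiliary states can stabilize a given regular completely mixed NE locally, but that no single dynamics in their class works for all games. The globally convergent dynamics for finite games in [8, 9] are built from the payoffs of all the players. Regret testing [10, 11] is uncoupled, and a version of it converges almost surely in generic finite games. There the players record payoffs and restart their search when a test fails.

The closest work in spirit is that of Shugart and Altschuler [12]. They showed that time-varying, asymmetric and sometimes negative steps make gradient descent-ascent converge in convex-concave problems, which are monotone two-player games.

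Several of our ideas have earlier sources. Oscillation and noise are known to stabilize a given linear system with negative trace [13, 14], and Lie brackets are used to steer families of systems in ensemble control [15]. Our reachability lemma is an analogue, for gradient flows, of the theorem on satisficing paths in [16]. The alternation of search and local refinement follows [11]. The regularization is the probability-one homotopy of [17], and the passage from local counters to a differential equation is in the style of [18].

*Contributions.* We consider scalar actions in compact intervals, costs that are convex in the own action, and a Lipschitz game map (Assumption 1). The communication digraph satisfies a local connectivity condition (Assumption 2). The step sizes are $\pm1/\nu$, and the law of the signs depends only on the number of players.

1. With the signs alone, the actions converge almost surely to an NE in every regular game, from every initial condition (Theorem 2). Regularity is generic among smooth games with strongly convex costs. Assumption 2 is necessary for this result.
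2. With a vanishing regularization term, the same signs give almost sure convergence to an NE whenever the game map is subanalytic (Theorem 3). No regularity is needed. After a change of variables this covers mixed equilibria of all finite games.
3. With such a term and a schedule that uses shared randomness, the distance to the set of NEs tends to zero in probability in every game (Theorem 4). Here the monotonicity assumption of [1] is removed and no other assumption on the game replaces it.

All three results are global, and no player ever tests for success or adapts its steps to what it observes. They rest on Theorem 1, which gives one contracting schedule for a whole compact set of invertible Jacobians with positive diagonal. Its proof is an induction over the strongly connected parts of the interference digraph and uses central polynomials of matrix algebras.

Section 2 states the problem and Section 3 describes the algorithm. Section 4 proves Theorem 1. Section 5 treats regular games, Section 6 removes regularity, and Section 7 concludes.

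## 2 Problem Statement

The set of players is $V=\{1,\dots,N\}$. After rescaling, each action $x_i$ lies in $[0,1]$, and we put $\Omega=[0,1]^N$. We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, and $T[\cdot]$ for the projection of $\mathbb R$ onto $[0,1]$.

Two digraphs are given.

- The *interference digraph* $G_I(V,E_I)$. The cost $J_i$ depends only on the actions of the players in $\tilde N_I^{\rm in}(i):=N_I^{\rm in}(i)\cup\{i\}$, where $N_I^{\rm in}(i)$ is the set of in-neighbors of $i$. The set of out-neighbors is $N_I^{\rm out}(i)$.
- The *communication digraph* $G_C(V,E_C)$. Player $j$ can send to player $i$ if $(j,i)\in E_C$.

A point $x^*\in\Omega$ is an NE if $x_i^*$ minimizes $J_i(\cdot,x^*_{-i})$ over $[0,1]$ for every $i$. The game map is $F(x)=[\nabla_{x_i}J_i(x)]_{i\in V}$.

**Assumption 1.** Each $J_i$ is $C^1$ and convex in $x_i$, and $F$ is $L$-Lipschitz on $\Omega$ for some $L\ge1$.

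**Assumption 2.** For every $(l,i)\in E_I$ there is a path from $l$ to $i$ in $G_C$ whose vertices, other than $l$, all lie in $N_I^{\rm out}(l)$.

Assumption 2 is the rootedness condition of [3], applied to the storage pattern of [1]. It holds if $G_I$ is complete and $G_C$ is strongly connected. It also holds if $G_C\subseteq G_I$ and every omitted edge is bypassed by a path of length two in $G_C$, which is the property of the transitive reduction used in [1].

The *projected gradient* of player $i$ is
$$R_i(x):=x_i-T[x_i-F_i(x)]=\operatorname{median}\{x_i-1,\;F_i(x),\;x_i\}.$$
By convexity, the NEs are exactly the zeros of $R=[R_i]_{i\in V}$. The two expressions for $R_i$ show that
$$R\text{ is }L\text{-Lipschitz},\qquad x-R(x)\in\Omega,\qquad R_i\text{ is nondecreasing in }x_i.\tag{1}$$
In particular $\|R\|\le1$, and an NE exists by Brouwer's theorem.

**Definition 1.** A game satisfying Assumption 1 is *regular* if each $J_i$ is strongly convex in $x_i$, uniformly in $x_{-i}$, and every NE $x^*$ has the following properties.

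- $F$ is $C^2$ near $x^*$.
- $F_i(x^*)\ne0$ whenever $x_i^*\in\{0,1\}$.
- The principal submatrix of $\nabla F(x^*)$ indexed by the players with $0<x_i^*<1$ is invertible.

**Remark 1.** If $F$ is $C^2$ and the costs are strongly convex as above, the costs $J_i-v_ix_i$ define a regular game for almost every $v\in\mathbb R^N$. To see this, take an open face of $\Omega$ with free coordinates $S$. By Sard's theorem, almost every $v_S$ is a regular value of $F_S$ on that face. The equation $F_S=v_S$ then has countably many solutions there. For $i\notin S$, almost every $v_i$ differs from the value of $F_i$ at all of them.

## 3 Asynchronous Gossip-based Algorithm with Signed Steps

Player $i$ is given a sequence of signs $\sigma_i(\nu)\in\{-1,1\}$. For Section 6 we also allow a weight $\tau(\nu)\in[0,1]$ and a private anchor $\zeta_i\in[0,1]$, and we define
$$R^\tau(x):=(1-\tau)R(x)+\tau(x-\zeta).$$
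Thus $R^0=R$. The map $R^\tau$ satisfies (1), and
$$\|R^\tau(x)-R^{\tau'}(x)\|\le|\tau-\tau'|.\tag{2}$$

1- ***Initialization Step:*** Player $i$ stores an arbitrary $\tilde x^i_l\in[0,1]$ for each $l\in\tilde N_I^{\rm in}(i)$. The entry $\tilde x_i^i$ is its action $x_i$.

2- ***Gossiping Step:*** At iteration $k$, independently of the past, a uniformly random player $i=i_k$ wakes up. It picks a uniformly random in-neighbor $j=j_k$ in $G_C$, if it has one, and sets
$$\tilde x^i_l\leftarrow\tfrac12(\tilde x^i_l+\tilde x^j_l),\qquad l\in N_I^{\rm in}(i)\cap\tilde N_I^{\rm in}(j).$$

3- ***Local Step:*** Let $\nu=\nu_k(i)$ be the number of activations of $i$ so far, including this one. Player $i$ sets
$$x_i\leftarrow T\Big[x_i-\frac{\sigma_i(\nu)}{\nu}\,R_i^{\tau(\nu)}(\tilde x^i)\Big].\tag{3}$$

We write $x(k)$ for the vector of actions before iteration $k$. Signs and anchors are independent of the gossip sequence $(i_k,j_k)_k$.

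**Remark 2.** For $\tau\equiv0$ this is the algorithm of [1] with two changes: the signs, and $R_i$ in place of $F_i$. The two maps agree near an interior NE. At a boundary NE, a negative multiple of $F_i$ would push the player off the equilibrium, which is why we use $R_i$.

We specify the signs through a continuous-time model. Let $R$ be any map satisfying (1). The *move* $\varphi_i^s:\Omega\to\Omega$, of duration $s\in\mathbb R$, replaces $x_i$ by $T[z(s)]$, where
$$\dot z=-R_i(T[z],x_{-i}),\qquad z(0)=x_i.$$
Moves fix the zeros of $R$. By Gronwall's inequality, $\varphi_i^s$ is $e^{L|s|}$-Lipschitz, and $\varphi_i^s(x)$ is jointly continuous in $(R,s,x)$ when $L$ is fixed and $R$ carries the uniform norm. Since $z$ is monotone in time, $\varphi_i^{s+s'}=\varphi_i^s\circ\varphi_i^{s'}$ whenever $ss'\ge0$.

A *schedule* is a sequence $(s_t,\tau_t)\in[-1,1]\times[0,1]$ indexed by *slots* $t=0,1,\dots$. Slot $t$ belongs to player $i(t)=1+(t\bmod N)$. A schedule determines the parameters in (3) as follows.

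- $\tau(\nu)=\tau_{\lfloor\log\nu\rfloor}$.
- If $t\le\log 2r<t+|s_t|$ for a slot $t$ of player $i$, then $\sigma_i(2r-1)=\sigma_i(2r)=\operatorname{sign}s_t$. We call this pair of activations *active*.
- Otherwise $\sigma_i(2r-1)=1$ and $\sigma_i(2r)=-1$. We call this pair *idle*.

A *word* is a finite sequence of durations in $[-1,1]$ whose length is a multiple of $N$. It acts on $\Omega$ by letting the players make these moves in cyclic order. Any finite sequence of moves becomes a word after splitting long moves and inserting zeros.

Put $k_t=\lceil Ne^t\rceil$. The next lemma shows that iterations $k_t,\dots,k_{t+1}-1$ carry out the move of slot $t$.

**Lemma 1.** Let Assumptions 1 and 2 hold. There is an almost surely finite $t_0$, depending only on $L$, the digraphs and the gossip sequence, such that the following hold for all $t\ge t_0$ and all schedules, anchors and initial conditions.

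i) With the moves of $R^{\tau_t}$,
$$\|x(k_{t+1})-\varphi_{i(t)}^{s_t}(x(k_t))\|\le e^{-t/4}.$$
For $k_t\le k\le k_{t+1}$ the same bound holds for $x(k)$, with some duration between $0$ and $s_t$.

ii) For these $k$, every estimate is within $e^{-t/4}$ of the true action.

iii) $x(k_t)$ does not depend on the durations $s_{t'}$ with $t'>t$.

*Proof.* For each $l$, Assumption 2 gives a tree in $G_C$, directed away from $l$, with vertex set $\{l\}\cup N_I^{\rm out}(l)$. List the edges of each tree in order of depth, and read an edge $(j,i)$ as an activation of $i$ with in-neighbor $j$. Concatenate the lists and append one activation of every player. This finite *pattern* has positive probability.

Put $\kappa=e^t$ and $w=\lceil\kappa^{1/10}\rceil$. By Hoeffding's inequality and the Borel–Cantelli lemma, there is $\theta>0$ such that almost surely, for all large $t$:

- $|\nu_k(i)-k/N|\le\kappa^{3/5}$ for all $i$ and all $k\in[k_t-w,k_{t+1}]$;
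- any $w$ consecutive iterations in this range contain at least $\theta w$ disjoint copies of the pattern.

The first property gives iii). It also shows that each step changes an action by $O(1/\kappa)$. All constants below depend only on $L$ and the digraphs.

*Estimates.* Fix $l$ and $k\in[k_t,k_{t+1}]$. From iteration $k-w$ on, each estimate of $x_l$ is a convex combination of the estimates held at $k-w$ and of later true values of $x_l$. Consider the largest total weight that any estimate puts on the former. Averaging never increases it. After one copy of the pattern, the weight at a vertex of depth $d$ is at most $1-2^{-d}$ times the previous maximum, by induction on $d$. At iteration $k$ the maximum is therefore at most $(1-2^{-N})^{\theta w}$. The true values involved are within $O(w/\kappa)$ of $x_l(k)$. Hence every estimate has error $O(w/\kappa)$, which gives ii).

*Idle pairs.* For each player, set aside $O(\kappa^{3/5})$ activations at each end of the slot, so that the rest form complete pairs numbered in $[e^t,e^{t+1})$. The activations set aside move the player by $O(\kappa^{-2/5})$.

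The two activations of a pair are at most $w$ iterations apart, so the two values of $R_i^{\tau_t}$ that they use differ by $O(w/\kappa)$. In an idle pair the first step is positive, and by (1) it needs no projection. Since $T$ is nonexpansive, the pair moves the player by $O(w/\kappa^2)$. There are $O(\kappa)$ pairs. Thus every player other than $i(t)$ stays within $O(\kappa^{-2/5})$ of its position in $y:=x(k_t)$.

*Active pairs.* Player $i=i(t)$ has one run of active pairs followed by idle pairs. The magnitudes $h=1/\nu$ of its active steps add up to $|s_t|+O(\kappa^{-2/5})$. With $\epsilon=\operatorname{sign}s_t$, each active step has the form
$$z\leftarrow T\big[z-\epsilon h\big(R^{\tau_t}_i(z,y_{-i})+O(\kappa^{-2/5})\big)\big].$$
This differs from the move of duration $\epsilon h$ at $(z,y_{-i})$ by $O(h\kappa^{-2/5})$. By the Lipschitz and composition properties of moves, the accumulated error is $O(\kappa^{-2/5})$ throughout the slot. For large $t$ this is less than $e^{-t/4}$. ∎

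## 4 One Schedule for All Jacobians

For a square matrix $B$ with index set $S\subseteq V$, put $X_i^B=e_ie_i^TB$ if $i\in S$, and $X_i^B=0$ otherwise. At an interior zero of $R$ with Jacobian $A$, the linearization of $\varphi_i^s$ is $\exp(-sX_i^A)$.

**Theorem 1.** Let $\mathcal K$ be a compact set of invertible real $N\times N$ matrices with positive diagonal entries. There are players $i_1,\dots,i_\ell$ and real numbers $s_1,\dots,s_\ell$ such that
$$\big\|\exp(-s_\ell X_{i_\ell}^A)\cdots\exp(-s_1X_{i_1}^A)\big\|\le\tfrac14\qquad\forall A\in\mathcal K.$$

The difficulty is that one product must serve all of $\mathcal K$. This set may contain matrices with determinants of both signs, and matrices whose digraphs are arbitrarily close to losing strong connectivity. We start with a single irreducible matrix, that is, one whose digraph is strongly connected.

**Lemma 2.** Let $B$ be an invertible irreducible $m\times m$ matrix with positive diagonal, where $m\ge2$. Then the matrices $X_i^B$ generate the Lie algebra $\mathfrak{gl}_m(\mathbb R)$.

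*Proof.* Let $\mathfrak g$ be the Lie algebra that they generate. We have $X_i^Bx=(Bx)_ie_i$. Since $B$ is invertible, every nonzero $\mathfrak g$-invariant subspace contains some $e_i$. Since $X_j^Be_i=b_{ji}e_j$ and $B$ is irreducible, the subspace is all of $\mathbb R^m$.

The matrix $X_1^B/b_{11}\in\mathfrak g$ is a projection of rank one. Change the basis so that it becomes the matrix unit $E_{11}$. Then $\mathfrak g$ is the sum of its intersections with the three eigenspaces of $\operatorname{ad}E_{11}$. These eigenspaces consist of the matrices $ue_1^T$, the block diagonal matrices $\operatorname{diag}(\lambda,M)$, and the matrices $e_1u^T$, where $u\perp e_1$.

Let $U=\{u\perp e_1:ue_1^T\in\mathfrak g\}$. The identity
$$[\operatorname{diag}(\lambda,M),ue_1^T]=(Mu-\lambda u)e_1^T$$
shows that the block diagonal elements of $\mathfrak g$ preserve $U$. It follows that all three parts of $\mathfrak g$ preserve $\mathbb Re_1\oplus U$. Hence $U=e_1^\perp$. The transposed algebra also has no proper nonzero invariant subspace, so the same argument applies to it. Thus $\mathfrak g$ contains every $E_{j1}$ and $E_{1j}$, and these generate $\mathfrak{gl}_m(\mathbb R)$. ∎

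We use two classical facts.

- *Burnside's theorem.* For $d\ge2$, an algebra of complex $d\times d$ matrices with no proper nonzero invariant subspace is the full matrix algebra.
- *Central polynomials* [19]. For every $d$ there is a polynomial $\Gamma_d$ in noncommuting variables, without constant term, whose values on real $d\times d$ matrices are all scalar matrices and are not all zero.

The polynomial $\Gamma_d$ vanishes on matrices of size less than $d$. Indeed, after padding them with zeros, its value is a scalar matrix with a zero diagonal entry.

A *Lie polynomial* $Y$ is a real linear combination of symbols $\xi_1,\dots,\xi_N$ and their iterated brackets. We write $Y(B)$ for its value at $\xi_i=X_i^B$. A matrix is *positive stable* if all its eigenvalues have positive real part.

**Lemma 3.** For $\mathcal K$ as in Theorem 1, there is a Lie polynomial $Y$ such that $Y(A)$ is positive stable for every $A\in\mathcal K$.

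*Proof.* After rescaling the symbols, we may assume that all rows of all $A\in\mathcal K$ have Euclidean norm at most one. Choose $\delta>0$ with $a_{ii}\ge\delta$ and $|\det A|\ge\delta$ on $\mathcal K$. Let $\mathcal B_m$ be the set of matrices that are indexed by an $m$-element subset of $V$ and satisfy these three bounds. It is compact, and $\mathcal K\subseteq\mathcal B_N$.

By induction we construct $Y_m$, equal to $\sum_i\xi_i$ plus a combination of brackets, such that $Y_m(B)$ is positive stable on $\mathcal B_1\cup\dots\cup\mathcal B_m$. Brackets have trace zero, so
$$\operatorname{tr}Y_m(B)=\operatorname{tr}B.\tag{4}$$
Take $Y_1=\sum_i\xi_i$. Now let $m\ge2$, and let $\mathcal C$ be the compact set of those $B\in\mathcal B_m$ for which $Y_{m-1}(B)$ is not positive stable. If $\mathcal C$ is empty, take $Y_m=Y_{m-1}$.

**Claim 1:** Every $B\in\mathcal C$ is irreducible.

**Proof of Claim 1:** A reducible $B$ is block triangular after a permutation, with smaller diagonal blocks $B_1$ and $B_2$. By Hadamard's inequality, both determinants have modulus at most one. Their product has modulus at least $\delta$, so each does, and both blocks lie in $\mathcal B_1\cup\dots\cup\mathcal B_{m-1}$. Each $X_i^B$ is block triangular with diagonal blocks $X_i^{B_1}$ and $X_i^{B_2}$. Hence $Y_{m-1}(B)$ is block triangular with diagonal blocks $Y_{m-1}(B_1)$ and $Y_{m-1}(B_2)$, and it is positive stable.

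**Claim 2:** There is a noncommutative polynomial $Q$ without constant term such that the operator $Q^B:=Q(\operatorname{ad}X_1^B,\dots,\operatorname{ad}X_N^B)$ has the following properties.

- For $B\in\mathcal B_{m'}$ with $m'<m$, it is zero.
- For $B\in\mathcal B_m$, it annihilates $I$ and multiplies every traceless matrix by a number $\omega(B)\in[0,1]$.
- The function $\omega$ is continuous, and it is positive on $\mathcal C$.

**Proof of Claim 2:** Let $d=m^2-1$, the dimension of the space $\mathfrak{sl}_m$ of traceless matrices. Fix $B_0\in\mathcal C$. By Claim 1 and Lemma 2, a subspace of $\mathfrak{sl}_m(\mathbb C)$ that is invariant under all $\operatorname{ad}X_i^{B_0}$ is an ideal. Since $\mathfrak{sl}_m(\mathbb C)$ is simple, Burnside's theorem shows that products of these operators span all operators on it. The operators are real, so the same holds over $\mathbb R$.

We can therefore substitute polynomials without constant term into $\Gamma_d$ and obtain a polynomial $P$ such that $P^{B_0}\ne0$ on $\mathfrak{sl}_m$. For every $B\in\mathcal B_m$, the operator $P^B$ annihilates $I$. On $\mathfrak{sl}_m$ it is a value of $\Gamma_d$, hence a scalar, and this scalar is continuous in $B$. For $m'<m$, the operator acts on a space of dimension $m'^2<d$, so it is zero.

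By compactness, finitely many such polynomials $P_j$ have no common zero in $\mathcal C$. A small positive multiple of $\sum_jP_j^2$ is the required $Q$.

To finish the induction, define
$$Y_m=\big(1-Q(\operatorname{ad}\xi_1,\dots,\operatorname{ad}\xi_N)\big)^q\,Y_{m-1}$$
for a large integer $q$. This Lie polynomial has the required form and agrees with $Y_{m-1}$ on smaller matrices. For $B\in\mathcal B_m$, Claim 2 and (4) give
$$Y_m(B)=\vartheta\,Y_{m-1}(B)+(1-\vartheta)\frac{\operatorname{tr}B}{m}I,\qquad\vartheta=(1-\omega(B))^q\in[0,1].$$
So each eigenvalue moves along a segment toward $\operatorname{tr}B/m\ge\delta$. Outside $\mathcal C$, this preserves positive stability for every $q$. On $\mathcal C$, the factor $\vartheta$ tends to zero uniformly as $q\to\infty$, so a large $q$ gives positive stability there too. ∎

*Proof of Theorem 1.* Work in the Banach algebra of continuous matrix-valued functions on $\mathcal K$. Let $\mathcal S$ be the closure of the set of finite products of the functions $A\mapsto\exp(-sX_i^A)$. It is closed under multiplication. Consider the elements $Z$ such that $e^{tZ}\in\mathcal S$ for all real $t$. They form a Lie algebra, by the product formulas
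$$e^{Z+Z'}=\lim_{q\to\infty}\big(e^{Z/q}e^{Z'/q}\big)^q,\qquad e^{[Z,Z']}=\lim_{q\to\infty}\big(e^{Z/q}e^{Z'/q}e^{-Z/q}e^{-Z'/q}\big)^{q^2}.$$
Hence $e^{-tY}\in\mathcal S$, where $Y$ is given by Lemma 3. As $\mathcal K$ is compact, $e^{-tY(A)}\to0$ uniformly as $t\to\infty$. So $0\in\mathcal S$. ∎

**Remark 3.** Neither hypothesis can be dropped. A vector in the kernel of $A$ is fixed by every factor, and if the diagonal is zero then every factor has determinant one. Negative durations are also needed. For $A=\left[\begin{smallmatrix}1&-2\\-2&1\end{smallmatrix}\right]$ and $s\ge0$, each factor is a nonnegative matrix with row sums at least one.

## 5 Convergence for Regular Games

The proof has two parts. A fixed word contracts a neighborhood of every equilibrium, and a random word reaches such a neighborhood with positive probability. For real $n\ge1$ we use two compact sets.

- $\mathcal R_n$ consists of the $n$-Lipschitz maps $R:\Omega\to\mathbb R^N$ such that $x-R(x)\in\Omega$ and $R_i(x)-x_i/n$ is nondecreasing in $x_i$ for each $i$. It is compact in the uniform norm.
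- $\mathcal K_n$ consists of the matrices with $|a_{ij}|\le n$, $a_{ii}\ge1/n$ and $|\det A|\ge1/n$.

**Lemma 4.** For each integer $n\ge1$ there are a word $S_n$ and $\eta_n\in(0,1]$ with the following property. Let $x^*$ be a zero of $R\in\mathcal R_n$, let $A\in\mathcal K_n$, and let $0<\rho<1$. Suppose that, on the set of $x\in\Omega$ with $\|x-x^*\|\le\rho$,

- $\|R(x)-A(x-x^*)\|\le\eta_n\|x-x^*\|$;
- for each $i$, either $\rho<x_i^*<1-\rho$, or else $x_i^*\in\{0,1\}$ and $R_i(x)=x_i-x_i^*$.

Then $\|S_n(x)-x^*\|\le\frac12\|x-x^*\|$ whenever $\|x-x^*\|\le\eta_n\rho$.

*Proof.* Let $S_n$ be the word given by Theorem 1 for $\mathcal K_n$, let $\ell$ be its length, and take $\eta_n\le e^{-n\ell}$. The whole trajectory from $x$ stays within $e^{n\ell}\|x-x^*\|\le\rho$ of $x^*$.

The projection in the moves is never active. A coordinate of the first kind stays inside $(0,1)$. For a coordinate of the second kind, $x_i-x_i^*$ is only multiplied by positive factors and has modulus less than one.

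Hence, during a move of player $i$, the deviation $u$ from $x^*$ satisfies $\dot u=\mp(X_i^Au+v)$ with $\|v\|\le\eta_ne^{n\ell}\|u(0)\|$. By variation of constants, the final deviation has norm at most $(\frac14+C\eta_n)\|u(0)\|$, where $C$ depends only on $n$ and $N$. It suffices to require also $\eta_n\le1/(4C)$. ∎

Reaching a neighborhood of an NE requires an argument, because a player at its best response cannot move in either direction.

**Lemma 5.** For all $n\ge1$ and $\eta>0$ there are $p>0$ and a random word $E$ of fixed length, with independent entries, such that
$$\mathbb P\big(\|R(E(x))\|<\eta\big)\ge p\qquad\forall R\in\mathcal R_n,\ x\in\Omega.$$
The first $N$ entries of $E$ may be taken to be zero.

*Proof.* Fix $R\in\mathcal R_n$. On each segment of $\Omega$ in direction $i$, the function $R_i$ has exactly one zero. This divides the segment into at most three classes, according to the sign of $R_i$. Moves of player $i$ preserve each class and can take any point of a class to any other.

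Call a set *invariant* if every move maps it into itself. Equivalently, for each $i$ it is a union of classes. By the second description, complements and intersections of invariant sets are invariant. By the first description and continuity, so are closures. Therefore interiors are invariant as well.

We show that the closure of the set reachable from $x$ contains a zero of $R$. By Zorn's lemma it contains a minimal nonempty closed invariant set $C$. For $U\subseteq V$, a *$U$-slice* is a subset of $\Omega$ obtained by fixing the coordinates outside $U$. Choose $U$ as large as possible such that, for some $U$-slice $\Sigma$, the set $C\cap\Sigma$ has nonempty interior $O$ relative to $\Sigma$. The empty set $U$ qualifies, so such a choice exists.

For $j\notin U$ we have $R_j=0$ on $O$, and hence on $\overline O$. Otherwise $R_j$ would have a constant nonzero sign on the product of a small open subset of $O$ and an interval in direction $j$. That product would lie in $C$, contradicting the choice of $U$.

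Apply the closure properties above inside $\Sigma$, to the moves of the players in $U$. They show that these moves preserve $\overline O\setminus O$. The other players do not move on this set. So $\overline O\setminus O$ is a closed invariant proper subset of $C$, and it must be empty. Since $\Sigma$ is connected, $O=\Sigma$. Brouwer's theorem, applied to $x_U\mapsto x_U-R_U(x)$, gives a point of $\Sigma\subseteq C$ at which $R_U=0$. This point is a zero of $R$.

Thus for each pair $(R,x)$ some word leads to $\|R\|<\eta$. The same word works for all nearby pairs. By compactness of $\mathcal R_n\times\Omega$, finitely many words suffice, and we pad them with zeros to a common length. Let $E$ have this length and independent entries uniform on $[-1,1]$. For each $(R,x)$ the successful words form a nonempty open set, so the probability of success is positive. It is lower semicontinuous in $(R,x)$ by Fatou's lemma, so its minimum is positive. Finally, prepend $N$ zeros. ∎

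**Definition 2.** A map $R\in\mathcal R_n$ with zero set $Z$ is *$n$-tame* if $\operatorname{dist}(x,Z)\le n\|R(x)\|$ on $\Omega$, and for each $x^*\in Z$ there is $A\in\mathcal K_n$ such that, on the set of $x\in\Omega$ with $\|x-x^*\|\le1/n$,

- $\|R(x)-A(x-x^*)\|\le n\|x-x^*\|^2$;
- for each $i$, either $1/n\le x_i^*\le1-1/n$, or else $x_i^*\in\{0,1\}$ and $R_i(x)=x_i-x_i^*$.

An $n$-tame map is $n'$-tame for all $n'\ge n$.

**Remark 4.** In a regular game, $Z$ is finite and $R$ is $n$-tame for large $n$. Near an NE, $R_i=F_i$ for the interior players and $R_i=x_i-x_i^*$ for the others. So $R$ is $C^2$ there, with an invertible Jacobian that has positive diagonal. The zeros are therefore isolated and finite in number. The bound on $\operatorname{dist}(x,Z)$ holds near them by invertibility and elsewhere by compactness.

We now construct the durations $s_t$. Put $\rho_n=\eta_n^2/(2n)$. Lemma 4 with $\rho=\eta_n/(2n)$ shows that, for an $n$-tame map, $S_n$ halves the distance to any zero that is at most $\rho_n$ away.

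Let $E_n$ and $p_n$ be given by Lemma 5 with $\eta=\rho_n/n$. We say that $E_n$ *succeeds* if it leads to $\|R\|<\rho_n/n$. Let $\Lambda_n\ge1$ be a Lipschitz constant for $E_n$, valid for all realizations and all $R\in\mathcal R_n$. Choose a decreasing positive sequence $r_n\le\rho_n/\Lambda_n$, and then integers $M_n$ with $2^{-M_n}\rho_n\le r_{n+1}/4$.

A *cycle of level $n$* is a fresh copy of $E_n$ followed by $M_n$ copies of $S_n$. For an $n$-tame map it has two properties.

**(A)** If it starts at distance $d\le r_n$ from $Z$, it ends at distance at most $\min\{d,r_{n+1}\}/4$.

**(B)** If $E_n$ succeeds, it ends at distance at most $r_{n+1}/4$ from $Z$.

In both cases the point is within $\rho_n$ of a zero after $E_n$, and this distance is then halved $M_n$ times. For (A) we also use $2^{-M_n}\Lambda_n\le r_{n+1}/(4r_n)\le1/4$.

Let $\ell_n$ be the length of the cycle, and put
$$H_n=\max\{n,\ \ell_ne^{n\ell_n},\ 1/p_n,\ 1/r_{n+1}\}.$$
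The durations are the concatenation of cycles $c=1,2,\dots$ of levels $n(c)$. We set $n(1)=1$. We set $n(c+1)=n(c)+1$ if $H_{n(c)+1}\le c^{1/4}$, and $n(c+1)=n(c)$ otherwise. Then
$$n(c)\to\infty,\qquad H_{n(c)}\le c^{1/4}\ \text{ for all large }c.\tag{5}$$

The law of the durations depends only on $N$. They are independent, and the signs of a player depend only on its own slots. So the players can draw their signs privately.

**Lemma 6.** Let Assumptions 1 and 2 hold, fix $\zeta$, and use the durations above. Suppose that $\tau_t$ equals a deterministic number $\tau^{(c)}$ throughout cycle $c$, with $|\tau^{(c+1)}-\tau^{(c)}|\le1/c$. Suppose also that $R^{\tau^{(c)}}$ is $n(c)$-tame for all large $c$, and let $Z_c$ be its zero set. Then, almost surely, the largest distance from $x(k)$ to $Z_c$ during cycle $c$ tends to zero.

*Proof.* Condition on the gossip sequence, so that $t_0$ is fixed, and consider only large $c$. Write $n=n(c)$, and let $d_c$ be the distance from the actions to $Z_c$ at the start of cycle $c$.

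The slots of this cycle satisfy $t\ge c$. By Lemma 1, the actions follow the exact moves to within $H_ne^{-c/4}$ throughout the cycle. By (2) and tameness, each point of $Z_c$ is within $n(c+1)/c$ of $Z_{c+1}$. Put
$$\beta_c=H_ne^{-c/4}+n(c+1)/c.$$
By (5), $\beta_c=O(c^{-3/4})$, and $\beta_c\le r_{n+1}/2$ for large $c$.

The cycle starts with a zero move. By Lemma 1 iii), its starting point is therefore determined by earlier cycles. Given those cycles, the exact word $E_n$ applied to this point succeeds with probability at least $p_n\ge c^{-1/4}$. These bounds have an infinite sum, so almost surely there are successes with arbitrarily large $c$.

After such a success, (B) gives $d_{c+1}\le r_{n+1}/4+\beta_c\le r_{n(c+1)}$. By (A), the inequality $d_c\le r_{n(c)}$ then holds for all later cycles, and
$$d_{c+1}\le d_c/4+\beta_c.$$
Thus $d_c=O(c^{-3/4})$. During cycle $c$, the distance to $Z_c$ is at most $H_n(d_c+e^{-c/4})=O(c^{-1/2})$. ∎

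**Theorem 2.** For each $N$ there are independent random sign sequences $\sigma_1,\dots,\sigma_N$ with the following property. Let the digraphs satisfy Assumption 2, let the game be regular, and let $\tau\equiv0$. Then, from every initial condition, $x(k)$ converges almost surely to an NE, and every estimate converges to the corresponding coordinate of that NE.

Conversely, if Assumption 2 fails and $\tau\equiv0$, there are a regular game and an initial condition for which no choice of signs gives convergence to an NE.

*Proof.* Use the durations above. By Remark 4 and Lemma 6, $x(k)$ approaches the finite set of NEs almost surely. Since $\|x(k+1)-x(k)\|\to0$, it converges to one of them. The estimates follow by Lemma 1 ii).

Now suppose that Assumption 2 fails for $(l,i)$. Let $U$ be the set of players in $N_I^{\rm out}(l)$ that cannot be reached from $l$ by a path of the required kind. Then $i\in U$. A member of $U$ averages its estimate of $x_l$ only with other members of $U$. If all these estimates start at zero, they remain zero.

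Take $J_i=\frac12(x_i-\frac14-\frac12x_l)^2$, and $J_j=\frac12(x_j-\frac12)^2$ for $j\ne i$. This game is regular, and its only NE has all coordinates equal to $\frac12$. If player $i$ starts at $\frac14$, it never moves. ∎

## 6 Convergence Without Regularity

From now on, each player draws its anchor $\zeta_i$ once, uniformly from $(0,1)$ and independently of everything else. For $0<\tau\le1$, the map $R^\tau$ lies in $\mathcal R_n$ whenever $n\ge\max\{L,1/\tau\}$. Its zeros satisfy $x=(1-\tau)(x-R(x))+\tau\zeta$, so they lie in the interior of $\Omega$. They are the solutions of $G(x)=\zeta$, where
$$G(x)=x+\frac{1-\tau}{\tau}R(x).$$

The Lipschitz map $G$ is differentiable almost everywhere. By the area formula [20], $\operatorname{vol}G(D)\le\int_D|\det\nabla G|$ for every measurable $D\subseteq\Omega$. Hence
$$\mathbb P(R^\tau\text{ has a zero in }D)\le\tau^{-N}\int_D|\det\nabla R^\tau|.\tag{6}$$

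### 6.1 Almost Sure Convergence in Subanalytic Games

We call $F$ *subanalytic* if its graph is a subanalytic set. This holds if $F$ is real-analytic on a neighborhood of $\Omega$, or if it is semialgebraic. Such a map is definable in the o-minimal structure $\mathbb R_{\rm an}$, and so is every set described by a first-order formula in it. We use the following facts about this structure [21].

- A definable subset of $\mathbb R$ of measure zero is finite.
- A definable map on $\Omega$ is $C^2$ outside a closed set of measure zero.
- A definable function on $(0,\tau_0)$ is at most $\tau^{-q}$, for some $q$ and all small $\tau$.
- If a definable subset of $\mathbb R\times\Omega$ has finite fibers over $\mathbb R$, its closure contains only finitely many additional points.

Keep the durations of Section 5, and in cycle $c$ use the weight
$$\tau^{(c)}=\frac1c\sum_{c'=1}^{c}\frac1{\log(n(c')+2)}.\tag{7}$$
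These weights tend to zero. They satisfy $\tau^{(c)}\ge1/\log(n(c)+2)$ and $|\tau^{(c+1)}-\tau^{(c)}|\le1/c$.

**Theorem 3.** Let Assumptions 1 and 2 hold and let $F$ be subanalytic. With the signs of Theorem 2, random anchors and the weights (7), $x(k)$ converges almost surely to an NE from every initial condition.

*Proof.* Fix $\tau\in(0,1]$. Apply (6) to the union of the closed null set outside which $R$ is $C^2$ and the set where $\det\nabla R^\tau=0$. For almost every $\zeta$, the map $R^\tau$ is then $C^2$ near each of its zeros, with an invertible Jacobian. As in Remark 4, it has finitely many zeros and is $n$-tame for some $n$.

Tameness is a first-order condition on $(\tau,\zeta,n)$. By Fubini's theorem, for almost every $\zeta$ the set of $\tau$ for which $R^\tau$ is not tame for any $n$ has measure zero. This set is definable, so it is finite. Fix such a $\zeta$. The function
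$$n^*(\tau)=\inf\{n\ge1:R^\tau\text{ is }n\text{-tame}\}$$
is finite and definable on some interval $(0,\tau_0)$. So, for some $q$ and all large $c$,
$$n^*(\tau^{(c)})\le\big(\log(n(c)+2)\big)^q<n(c).$$
Therefore Lemma 6 applies.

The set $\{(\tau,x):0<\tau<\tau_0,\ R^\tau(x)=0\}$ is definable and has finite fibers. Its closure thus contains only finitely many points of the form $(0,x)$, and by (2) each such $x$ is an NE. By Lemma 6, $x(k)$ approaches this finite set. Its increments tend to zero, so it converges. ∎

**Remark 5.** Theorem 3 applies to every finite game after a change of variables. Scale the payoffs to $[0,1]$, and let $u_{ia}$ be the expected payoff to player $i$ of its pure action $a$. Introduce one scalar player for each pair $(i,a)$, with action $y_{ia}\in[0,1]$. Let the mixed strategy of $i$ be $\mu_i=\Pi(2y_i)$, where $\Pi$ is the Euclidean projection onto the simplex, and put
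$$F_{ia}(y)=y_{ia}-\tfrac12\big(\mu_{ia}+u_{ia}(\mu_{-i})\big).$$
This map is Lipschitz and semialgebraic. Since $\Pi$ is nonexpansive, $F_{ia}$ is nondecreasing in $y_{ia}$, so it is the derivative of a convex cost. Here $R=F$. At a zero we have $\mu_i=\Pi(\mu_i+u_i)$, which says that $\mu_i$ is a best response. Hence, under Assumption 2 for the scalar players, the mixed strategies converge almost surely to a mixed NE.

### 6.2 Convergence in Probability in Lipschitz Games

Under Assumption 1 alone there is no common scale below which $R$ is close to linear. We therefore search at many accuracies, starting with the finest, so that later searches do not undo an earlier success.

**Lemma 7.** Let $h\ge1$ be an integer and let $\tau=1/h$. There is a random word $W$ of fixed length, starting with $N$ zeros, such that for every $R$ satisfying (1) with $L=h$,
$$\mathbb E_\zeta\Big[\min_{x\in\Omega}\mathbb P\big(\|R^\tau(W(x))\|<1/h\ \big|\ \zeta\big)\Big]>1-\frac2h.$$
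Here $W$ is independent of $\zeta$ and acts by the moves of $R^\tau$.

*Proof.* Put $n=h^{N+1}$, so that $R^\tau\in\mathcal R_n$. Call $\zeta$ *good* if $R^\tau$ is differentiable at each of its zeros, with Jacobian in $\mathcal K_n$. By (6), $\zeta$ is good with probability at least $1-h^N/n=1-1/h$.

For each integer $m\ge1$, let $E'_m$ and $p'_m$ be given by Lemma 5 for $\mathcal R_n$ and $\eta=1/m$. Let $\Lambda'_m\ge1$ be a nondecreasing sequence of Lipschitz constants for these words. An *$m$-trial* is a fresh copy of $E'_m$ followed by $\lceil\log_2\Lambda'_m\rceil$ copies of $S_n$. Let $W_0$ be the empty word. Let $W_m$ consist of $\lceil m/p'_m\rceil$ independent $m$-trials followed by an independent copy of $W_{m-1}$. Define
$$\pi_m(R,\zeta)=\min_{x\in\Omega}\mathbb P\big(\|R^\tau(W_m(x))\|<1/h\ \big|\ \zeta\big).$$
This function is nondecreasing in $m$. It is lower semicontinuous in $(R,\zeta)$, by Fatou's lemma and the compactness of $\Omega$.

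We show that $\pi_m(R,\zeta)\to1$ when $\zeta$ is good. In that case the zeros of $R^\tau$ are interior and isolated, hence finite in number. By Lemma 4, there is $\rho\in(0,1/(hn))$ such that $S_n$ halves the distance to any zero that is at most $\rho$ away. By compactness, for large $m$ every point with $\|R^\tau\|<1/m$ is within $\rho$ of a zero.

With probability at least $1-e^{-m}$, one of the copies of $E'_m$ reaches such a point. That trial ends within $\rho/\Lambda'_m$ of the zero. Every later trial has an index $m'\le m$. Its random part multiplies the distance by at most $\Lambda'_{m'}$ and so leaves it at most $\rho$. Its copies of $S_n$ then divide the distance by at least $\Lambda'_{m'}$. Thus the final point has $\|R^\tau\|\le n\rho<1/h$, and $\pi_m\ge1-e^{-m}$.

The functions $R\mapsto\mathbb E_\zeta\pi_m(R,\zeta)$ are therefore lower semicontinuous and nondecreasing in $m$, with limits at least $1-1/h$. The sets on which they exceed $1-2/h$ form an increasing open cover of the compact class of maps $R$ under consideration. One of these sets is the whole class. Take $W=W_m$ for that $m$. ∎

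**Theorem 4.** For each $N$ there is a random schedule, drawn jointly in advance and with $\tau_t\to0$, that has the following property. Under Assumptions 1 and 2, with random anchors and from every initial condition, the distance from $x(k)$ to the set of NEs tends to zero in probability. Moreover, for each $\varepsilon>0$,
$$\mathbb P\big(\|R(x(k))\|>\varepsilon\big)\to0$$
uniformly over initial conditions and over games with a given Lipschitz constant $L$.

*Proof.* Let $W^{(h)}$ be the word of Lemma 7 and let $\lambda_h$ be its length. Choose multiples $t_1<t_2<\cdots$ of $N$ such that
$$t_{h+1}\ge t_h+h\lambda_h,\qquad\lambda_he^{h\lambda_h}e^{-t_h/4}\le1/h.$$
In the slots $t_h\le t<t_{h+1}$, use $\tau_t=1/h$. Run an independent copy of $W^{(h)}$ once, starting at slot $t_h+u_h\lambda_h$, where $u_h$ is independent and uniform on $\{0,\dots,h-1\}$. All other durations are zero, and $\tau_t=1$ before $t_1$. The variables $u_h$ are the only randomness that the players must share.

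Let iteration $k$ fall in a slot $t\in[t_h,t_{h+1})$, where $h\ge L+1$. Consider three events.

- The threshold $t_0$ of Lemma 1 is at most $t_{h-1}$. The probability of this tends to one, uniformly for a given $L$.
- Slot $t$ is not part of $W^{(h)}$. This fails with probability at most $1/h$.
- For both $h'=h-1$ and $h'=h$, the exact word $W^{(h')}$, applied to the actions at its first slot, gives a point $y_{h'}$ with $\|R^{1/h'}(y_{h'})\|<1/h'$. On the first event, Lemma 1 iii) shows that this starting point does not depend on the entries of the word. By Lemma 7, the third event then fails with probability at most $4/(h-1)$.

Suppose that all three events occur, and let $W^{(h')}$ be the last word completed before slot $t$. Then $h'\in\{h-1,h\}$, and all moves since that word have been zero. By Lemma 1 and (2),
$$\|x(k)-y_{h'}\|\le\frac1{h-1}+\sum_{t'\ge t_{h-1}}e^{-t'/4},\qquad\|R(y_{h'})\|\le\frac2{h-1}.$$
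Both bounds tend to zero as $k\to\infty$. Since $R$ is $L$-Lipschitz, this proves the uniform statement. For a fixed game, $\|R\|$ is bounded away from zero outside any neighborhood of the set of NEs, which gives the first statement. ∎

## 7 Conclusions

For games with scalar actions, convex costs and a Lipschitz game map, gossip over one-way links satisfying Assumption 2 can find a Nash equilibrium without monotonicity. Attaching predetermined random signs to the steps $1/\nu$ gives almost sure convergence in every regular game. Adding a vanishing regularization gives almost sure convergence in every subanalytic game and, with a second schedule, convergence in probability to the set of NEs in every game of the class.

The schedules come from compactness arguments and may be extremely long, so the results establish what this kind of algorithm can do in principle. We have not determined whether the regularization can be omitted in degenerate games, or whether almost sure convergence is possible under Assumptions 1 and 2 alone.
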